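# Sketched Walks: $\tilde O(p^{7/5})$ Bits per Agent Suffice for Convex Consensus Optimization on Large Low-Diameter Networks, and Are Needed When Local Work Is Sublinear

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the communication that $n$ agents need to minimize the average of private convex Lipschitz functions of $p$ variables to high accuracy. The cutting-plane method makes $\tilde O(np)$ oracle calls and sends $\tilde O(np^2)$ bits. We give a randomized token protocol that makes $\tilde O(n\sqrt p)$ calls and sends $\tilde O(np^{7/5})$ bits, provided that $n$ exceeds a fixed polynomial in $p$ and the network has diameter $n^{1-\Omega(1)}$. We also prove a matching lower bound. For large $p\ge\ln^2 n$ and on every network, a protocol that reaches accuracy $1/(np^3)$ with at most $cnp$ calls, where $c$ is a small constant, must send $\tilde\Omega(np^{7/5})$ bits, however its messages are encoded. In this regime the two bounds determine the optimal communication energy up to logarithmic factors.**

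***Index Terms*—Bit complexity, consensus optimization, energy efficiency, lower bounds, token algorithms.**

## I. Introduction

Let $n$ agents form a connected undirected network of diameter $\Delta$. Agent $j$ has first-order access to a convex function $f_j$, and the agents must solve

$$\underset{x\in\mathbb B}{\text{minimize}}\ \ f(x):=\frac1n\sum_{j=1}^n f_j(x)\tag{1}$$

to accuracy $\epsilon$, where $\mathbb B$ is the unit ball of $\mathbb R^p$.

### A. Motivation and Background

Mao, Gu, and Yin [1] measure a method by its energy: $E_1$ per local gradient and $E_2$ per $p$-vector sent over a link. They compare methods as $n\to\infty$ and $\epsilon\to0$. Their walk proximal gradient method computes an average in a single tour, but on general problems its cost grows with the condition number.

This raises a basic question. When agents are numerous and no condition number is assumed, how much more communication does optimization need than averaging? The known bounds for (1) are about $p$ bits per agent from below and $p^2$ from above.

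### B. Contributions

We count bits and charge $E_2$ for every $p$ of them.

1) *Upper bound (Theorem 1).* For every fixed $\gamma>0$, the *sketched walk* solves (1) for Lipschitz $f_j$ with $\tilde O(np^{7/5}+\Delta n^\gamma p^{O(1)})$ bits and $\tilde O(n\sqrt p+n^\gamma p^{O(1)})$ oracle calls.

2) *Lower bound (Theorem 2).* Let $p\ge\ln^2n$ be large and let $\epsilon\le1/(np^3)$. Every protocol with at most $cnp$ calls sends $\tilde\Omega(np^{7/5})$ bits. No linear-span assumption is made.

3) *Optimal energy (Corollary 1).* Suppose also that $n$ exceeds a fixed polynomial in $p$, that $\Delta\le n^{1-\Omega(1)}$, and that $E_2\le p^{3/5}E_1$. Then the least possible energy is
$$\tilde\Theta\big(n\,(p^{1/2}E_1+p^{2/5}E_2)\big).$$

Thus a typical agent receives polynomially fewer vectors than the number of points at which it evaluates its function.

### C. Organization

Section II reviews earlier work, and Section III fixes the model and tools. Section IV describes the protocol and Section V proves convergence. Section VI proves the two energy bounds. Section VII discusses their scope, and Section VIII concludes.

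## II. Related Work

*Bounds that depend on conditioning.* Token methods, including accelerated ones [1], [2], have costs polynomial in the condition number. The corresponding oracle complexity in high dimension is settled in [3].

*Bounds that depend on dimension.* Tsitsiklis and Luo [4] introduced the bit complexity of (1) for two parties. Korhonen and Alistarh [5] proved a lower bound of order $np$, up to logarithms, for $n$ parties. Cutting planes give $\tilde O(np^2)$ bits, with savings when each $f_j$ depends on few coordinates [6], [7]. For linear programs with polynomially bounded conditioning, Ghadiri *et al.* [7] improved on [8] and obtained the leading term $np^{3/2}$.

*Techniques that we borrow.* Sampling the important agents goes back to Clarkson [9], and subtracting a linearization comes from variance reduction [10]. Our inner loop combines ball-oracle acceleration [11] with Steiner-point chasing [12], which was applied to oracle complexity in [13]. Rescaling uses the estimates of Bizeul and Klartag [14] and matrix multiplicative weights [15]. Reusing randomness by making the output independent of it appears in [16], [17].

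The lower bound adapts Nemirovski's chain [18], the wall of Bubeck *et al.* [19], and the null-space barrier and counting idea that Marsden *et al.* [20] developed for memory lower bounds.

## III. Preliminaries

*Assumption 1:* Each $f_j$ is convex and 1-Lipschitz on $\mathbb R^p$. Also $n,p\ge2$ and $0<\epsilon\le1/2$.

*Definition 1 (Protocol):* Agents know the network and share random bits. At the start, and whenever a message arrives, an agent may compute freely, call its oracle, and send nonempty bit strings to its neighbors. The oracle returns $f_j(x)$ and a subgradient chosen by a fixed rule. Messages arrive in the order sent, and there is no clock. A protocol *solves* (1) if, with probability at least $2/3$, a designated agent outputs an $\epsilon$-optimal point of $\mathbb B$. Costs are worst-case totals over the network.

Put $\lambda=C_0\ln(np/\epsilon)$, where $C_0$ is large in terms of $\gamma$. Tildes hide powers of $\lambda$, and "poly" is a polynomial in $p$ and $\lambda$. Exponents may depend on $\gamma$ but not on $C_0$. A quantity is *negligible* if it is at most $e^{-\lambda}n^{O(1)}\mathrm{poly}$. Such quantities are smaller than every tolerance used below.

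Let $g$ be a standard Gaussian vector and let $z$ be uniform on the sphere of radius $\sqrt p$. The letters $Z,Z'$ each stand for either one. A contraction is an average of orthogonal matrices, so for convex $\phi$,
$$UU^{\mathsf T}\preceq VV^{\mathsf T}\ \Longrightarrow\ \mathbb E\phi(UZ)\le\mathbb E\phi(VZ).\tag2$$

A compact convex set $Q$ with support function $h_Q$ has width $\mathrm{wd}(Q)=\mathbb Eh_Q(g)$ and Steiner point $\mathrm{st}(Q)=\mathbb E[g\,h_Q(g)]=\mathbb E\nabla h_Q(g)\in Q$. If $0\in Q$, its radius is at most $\sqrt{2\pi}\,\mathrm{wd}(Q)$. For symmetric matrices, (2) and sublinearity give
$$A^2\preceq A_1^2+A_2^2\ \Longrightarrow\ \mathrm{wd}(AQ)\le\mathrm{wd}(A_1Q)+\mathrm{wd}(A_2Q).\tag3$$

Fix a small absolute constant $c_1$. A closed convex set $S$ *holds* $(c,B)$ if $\Pr[c+BZ\notin S]\le2c_1$ for $Z=z$ or for $Z=g$.

*Lemma 1:* If $S$ holds $(c,B)$ and $\|U\|\le1$, then $c+B(UZ'+\mathbb B)/\lambda\subseteq S$ with probability at least $1-e^{-\lambda}$.

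*Proof:* Passing to a preimage, take $(c,B)=(0,I)$. Then $0$ is interior to $S$. Let $\nu$ be the gauge of $S$ and $\bar\nu=\mathbb E\nu(Z)$. For $a$ in the polar of $S$ we have $\bar\nu\ge\mathbb E\langle a,Z\rangle_+\ge\|a\|/3$, so $\nu$ is $3\bar\nu$-Lipschitz.

Concentration gives $\mathbb E\nu(Z)^2=O(\bar\nu^2)$. For small $c_1$, the Paley–Zygmund inequality then forces $\bar\nu\le2$. The means of $\nu$ under $z$ and $g$ differ by a factor of at most 2, so $\mathbb E\nu(UZ')\le4$ by (2). Sub-Gaussian concentration now gives $\Pr[\nu(UZ')>\lambda-6]\le e^{-\lambda}$. ■

*Lemma 2 (cf. [12]):* Nonempty compact convex sets $Q_0\supseteq\dots\supseteq Q_k$ satisfy
$$\sum_{l<k}\|\mathrm{st}(Q_l)-\mathrm{st}(Q_{l+1})\|\le6\,\mathrm{wd}(Q_0)\sqrt{\ln 2k}.$$

*Proof:* Translate so that $0\in Q_k$. For suitable unit vectors $e_l$, the sum equals
$$\mathbb E\sum_l\langle e_l,g\rangle(h_{Q_l}-h_{Q_{l+1}})(g)\le\mathbb E\big[h_{Q_0}(g)\max_l|\langle e_l,g\rangle|\big].$$
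Apply Cauchy–Schwarz, using $\mathbb E\max_l\langle e_l,g\rangle^2\le4\ln2k$ and the Poincaré bound $\mathbb Eh_{Q_0}^2\le(1+2\pi)\mathrm{wd}(Q_0)^2$. ■

We use three known results. In the first two, a convex body is given by a weak membership oracle and by known inner and outer balls. Oracle counts are polynomial in the dimension and in the logarithms of the radii, Lipschitz constant, accuracy, and failure probability.

* **(F1)** A Lipschitz convex function with an approximate evaluation oracle can be approximately minimized over the body [21, Th. 4.3.13].
* **(F2)** The covariance of the body can be estimated within a factor 2 in the semidefinite order [22].
* **(F3)** If a convex body $Q$ has centroid $0$ and covariance $I$, then $\mathbb E\|z\|_Q=O(\ln p)$ and $\mathrm{wd}(Q)=O(p\ln^2p)$, where $\|\cdot\|_Q$ is its gauge [14, Cor. 1.7 and (10)]. The second estimate is due to E. Milman.

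*Lemma 3:* Given a convex body $Q$ with centroid $c'$ and a number $\sigma>0$, the estimate in (F2) yields an orthogonal projector $\Pi$ such that $Q$ holds $(c',\sigma\Pi)$ and $\mathrm{wd}((I-\Pi)Q)\le\sigma p\lambda^3$.

*Proof:* Let $\Sigma$ be the covariance and $s=C\sigma\ln p$, with $C$ a large constant. Let $\Pi$ project onto the eigenvectors of the estimate whose eigenvalues are at least $s^2$. Then $s^2\Pi\preceq2\Sigma$ and $I-\Pi\preceq2s^2\Sigma^{-1}$. By (2) and (F3), $\mathbb E\|\sigma\Pi z\|_{Q-c'}\le c_1$ and $\mathrm{wd}((I-\Pi)Q)=O(sp\ln^2p)$. Markov's inequality finishes the proof. ■

## IV. The Sketched Walk

One agent acts as leader. We first describe an ideal algorithm, and then a cheap way to simulate it. The constants and polylogarithmic parameters are
$$r=\lceil4/\gamma\rceil,\quad\beta=c_1/16,\quad q=\lceil\lambda/c_1\rceil,\quad b=\lambda^3,\quad L=24\lambda,\quad\theta=\beta b^{-r},$$
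$$\eta=(\theta/L)^2,\quad\delta=\beta\eta/9,\quad\sigma=\lambda b^rL/\delta,\quad W=4\lambda^4L\sigma/\theta^2.$$
The remaining parameters are
$$\Lambda=n^{1/r},\quad\rho=3pW,\quad H=\frac{1+2\rho}\beta,\quad\tau=\frac\theta{L\sqrt p},\quad\xi=\frac{\tau\delta}{4\Lambda\rho^3}.$$
Let $\pi_0,\dots,\pi_r$ be the probabilities with $\pi_i\propto\Lambda^{-i}$. Note that $\pi_r\le1/n$.

### A. Stages

Add $2(\|x\|-1)_+$ to each $f_j$ and drop the constraint. The minimum is unchanged, and projecting onto $\mathbb B$ does not increase $f$.

Each stage has a gap $\epsilon_0$, which starts at 2 and is halved after each stage. The leader keeps affine coordinates and a convex body $P$. In these coordinates, put $F=(f-f(0))/\epsilon_0$, $F^*=\min F$, and $K=\{F\le F^*+1\}$. The invariant is
$$\mathbb B\subseteq K\subseteq P,\qquad\Pr[z\notin K]\le e^{-\lambda},\qquad\mathrm{wd}(P)\le pW.\tag4$$
It implies $F^*\in[-1,0]$ and $P\subseteq\rho\mathbb B$. Initially it holds with the original coordinates multiplied by $\sqrt p$ and $P=3\sqrt p\,\mathbb B$.

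Each agent subtracts its linearization at $0$, so that
$$F(x)=\langle a,x\rangle+\sum_jD_j(x),$$
where $D_j\ge0$ is convex, $D_j(0)=0$, and agent $j$ can evaluate $D_j$. Let
$$D_j^w(x)=\min_u\{D_j(u)+w\|x-u\|\}$$
be its $w$-Lipschitz envelope, and put $\bar F=\langle a,\cdot\rangle+\sum_jD_j^H\le F$.

We optimize over a center and a shape together. Define
$$\mathcal X=P\times\{Y:0\preceq Y\preceq I\},\qquad B_Y=\theta I+LY,\qquad\Psi(c,Y)=\sum_{i=0}^r\pi_i\,\mathbb E\bar F(c+b^iB_Yz).$$
The function $\Psi$ is convex, and on $\mathcal X$ it involves only points of $2\rho\mathbb B$.

### B. An Ideal Pass

A pass at $(y,B)$ builds lower models of $\bar F$ and $\Psi$.

For each $i<r$, draw $q$ independent *ideal probes* $y+2\lambda b^iBz$. Let $t_{ij}$ be the maximum of $D_j$ over them, increased by an amount in $[1/n,2/n]$ that absorbs deterministic rounding. Put
$$w_{ij}=\min\{H,t_{ij}/\theta\},\qquad w_{rj}=H,\qquad\omega_j=\sum_i\pi_iw_{ij},\qquad\Omega=\sum_j\omega_j.$$

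Run a Poisson process in which agent $j$ has rate $\omega_j$. Let $j_1,\dots,j_N$ be the first $N$ arrivals, where $N=\xi^{-2}\mathrm{poly}=\Lambda^2\mathrm{poly}$ is sufficiently large. Let $\hat\Omega$ be $N$ divided by the time of the last arrival. With fresh copies $z_1,\dots,z_N$ of $z$, define
$$\phi_i=\frac1N\sum_{l=1}^N\frac{\pi_i}{\omega_{j_l}}D_{j_l}^{w_{ij_l}},\qquad\hat F_i=\langle a,\cdot\rangle+\frac{\hat\Omega}{\pi_i}(\phi_i-\xi),$$
$$\hat\Psi(c,Y)=\langle a,c\rangle+\hat\Omega\sum_{i=0}^r\Big[\frac1N\sum_{l=1}^N\phi_i(c+b^iB_Yz_l)-2\xi\Big].$$
These functions are convex, and evaluating them involves only the sampled agents.

### C. The Iteration

For $M\succeq0$ of trace one, let $\Phi(c,Y)=\Psi(c,Y)-\beta\langle M,Y\rangle$.

**Algorithm 1** (inner loop, with input $M$)

Start from $X_0=(x_0,Y_0)=(0,0)$, $v_0=2$, and $Q_0=P$. Repeat for $k=0,1,\dots$:

1. Compute $s_k$ within distance 1 of $\mathrm{st}(Q_k)$. Set $y_k=(1-\tau)x_k+\tau s_k$.
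2. Make a pass at $(y_k,B_{Y_k})$. Set $\hat\Phi_k(c,Y)=\hat\Psi(c,Y)-\beta\langle M,Y\rangle$ and $\Gamma_k=\max_{l\le k}\hat\Phi_l$.
3. On $\{(c,Y)\in\mathcal X:\|c-s_k\|\le L\sqrt p\}$, do one of the following.
   * *Descent step:* find $U$ with $\hat\Phi_k(U)\le v_k-\delta/2$. Set $X_{k+1}=(1-\tau)X_k+\tau U$ and $v_{k+1}=v_k-\tau\delta/4$.
   * *Null step:* certify $\hat\Phi_k>v_k-\delta$ there. Set $X_{k+1}=X_k$ and $v_{k+1}=v_k$.
4. Either certify $\Gamma_k\ge v_{k+1}-2\delta$ on $\mathcal X$ and return $X_{k+1}$, or find a point of $\mathcal X$ where $\Gamma_k\le v_{k+1}-3\delta/2$.
5. Set $Q_{k+1}=\{c:\Gamma_k(c,Y)\le v_{k+1}-\delta\text{ for some }(c,Y)\in\mathcal X\}$.

**Algorithm 2** (one stage)

1. Send the origin to all agents and collect $a$.
2. For $h=1,\dots,J=\lceil\eta^{-2}\ln p\rceil$:
   * Run Algorithm 1 with $M^h\propto\exp\big(\eta\sum_{l<h}(\Pi^l-Y^l)\big)$, and call its output $(c^h,Y^h)$.
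   * Let $\hat F$ be the maximum of all the $\hat F_i$ built in this run, and put $P^h=P\cap\{\hat F\le1\}$.
   * Obtain $\Pi^h$ by applying Lemma 3 to $P^h$ and $\sigma$.
3. Let $(\bar c,\bar Y)$ be the average of the outputs. Replace $P$ by $P^+=\bigcap_hP^h$, and halve $\epsilon_0$.
4. Take new coordinates $u$ given by $x=(1-\beta)(\bar c+B_{\bar Y}u/(2\lambda))$. Move the new origin by at most 1 to a point whose original coordinates have $O(\lambda)$ bits each.

Once $\epsilon_0\le\epsilon$, the leader outputs the current origin, projected onto the original unit ball.

### D. Communication Strategy

A token delivers data and collects sums by walking around a breadth-first tree rooted at the leader. Vectors are sent in the original coordinates, so the other agents never need the $p\times p$ change of coordinates. Ideal probes are not sent to everyone. Instead, with $m=\lceil4p^{2/5}\rceil$, all agents store two kinds of vectors.

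1) *Anchors.* Greedily divide each run of Algorithm 1 into windows. A window starting at $k_0$ has at most $p^{1/10}$ iterations, all with $\|s_k-s_{k_0}\|\le p^{3/5}$. At its start, the token delivers $x_{k_0}$ and $s_{k_0}$.

2) *Sketches.* At the start of a run, and every $\lfloor\sqrt p\rfloor$ iterations after that, the leader sets $B_0=B_{Y_k}$. It draws $q$ independent standard Gaussian pairs $(G,g)\in\mathbb R^{p\times m}\times\mathbb R^p$. The token delivers $B_0G$ and $B_0g$ for each pair.

Each iteration changes $B_{Y_k}$ by at most $\theta/\sqrt p$. Also, $y_k$ is a convex combination of $x_{k_0}$ and at most $p^{1/10}$ other points. Each of these has weight at most $\tau$ and lies within $2Lp^{3/5}$ of $s_{k_0}$. Hence $y_k$ is within $2\theta p^{1/5}$ of a point $\hat y$ on the segment between the anchors, and
$$\|B_0-B_{Y_k}\|\le\theta,\qquad y_k=\hat y+B_0e,\qquad\|e\|\le\sqrt m.\tag5$$

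In a pass, the token carries only the coefficient of $\hat y$ and the $q$ vectors $G^{\mathsf T}e\in\mathbb R^m$. For each $i<r$, every agent forms the $q$ *sketched probes*
$$\hat y+\tfrac1mB_0GG^{\mathsf T}e+4\lambda^2b^iB_0g.\tag6$$
From them it computes $t'_{ij},w'_{ij},\omega'_j$ as in Section IV-B, now with an increase in $[2/n,3/n]$. It rounds $\omega_j'$ up to $O(\lambda)$ bits. The subtree sums of the $\omega_j'$ are stored along the tree.

The leader runs a Poisson process with rates $\omega_j'$, locating each arrival by descending the tree. It sends the ideal probes to that agent alone, learns $\omega_j$, and accepts the arrival with probability $\omega_j/\omega_j'$. It stops after $N$ acceptances.

## V. Convergence Analysis

This section analyzes a stage of the ideal algorithm under (4).

*Lemma 4:* If $x\in2\rho\mathbb B$ and $\bar F(x)\le1$, then $F((1-\beta)x)\le(1-\beta)\bar F(x)$. Consequently, $\bar F\ge F^*-2\beta$ on $2\rho\mathbb B$.

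*Proof:* Since $F\le1$ on $\mathbb B$, we have $\|a\|\le1$ and $D_j(e)\le2\|e\|$ for $e\in\mathbb B$. Let $u_j$ attain $D_j^H(x)$. Then $H\|x-u_j\|\le1+2\rho$, so $e_j=(1-\beta)(x-u_j)/\beta$ lies in $\mathbb B$. From $(1-\beta)x=(1-\beta)u_j+\beta e_j$ we get
$$D_j((1-\beta)x)\le(1-\beta)\big(D_j(u_j)+2\|x-u_j\|\big)\le(1-\beta)D_j^H(x).$$
Summing gives the first claim. The second follows from $F^*/(1-\beta)\ge F^*-2\beta$. ■

For a pass at $(y,B)$, define the trust region
$$\mathcal T=\{(c,Y)\in\mathcal X:\|c-y\|\le\theta,\ \|B_Y-B\|\le\theta\}.$$
Both shapes are at least $\theta I$, so $\|B^{-1}B_Y\|\le2$ and $\|B_Y^{-1}B\|\le2$ on $\mathcal T$.

*Lemma 5:* Except with negligible probability, a pass has the following properties.

a) On $2\rho\mathbb B$, $\hat F_i\le\bar F$. On $\mathcal X$, $\hat\Psi\le\sum_i\pi_i\mathbb E\hat F_i(c+b^iB_Yz)\le\Psi$. All the models are $n^{O(1)}\mathrm{poly}$-Lipschitz.

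b) At every point of $\mathcal T$ where $\hat\Psi\le3$, we have $\Psi\le\hat\Psi+\tau\delta/4$.

*Proof:* *Sampling error.* Put $F_i=\langle a,\cdot\rangle+\sum_jD_j^{w_{ij}}\le\bar F$. The summands of $\phi_i$ are independent, 1-Lipschitz, and zero at $0$. Their mean is $(\pi_i/\Omega)\sum_jD_j^{w_{ij}}$. Also, $\hat\Omega/\Omega=1+O(\sqrt{\lambda/N})$ except with negligible probability. Hoeffding's inequality on a net of $2\rho\mathbb B$ therefore gives, uniformly on that ball,
$$F_i-2\xi\hat\Omega/\pi_i\le\hat F_i\le F_i.$$
Likewise, a net of $\mathcal X$ shows that every average over the $z_l$ is uniformly within $\xi$ of its expectation. This proves a), and also
$$\hat\Psi\ge\sum_i\pi_i\mathbb EF_i(c+b^iB_Yz)-8(r+1)\xi\Omega.\tag7$$

*The slopes are large enough.* The maximum of $q$ independent copies of a random variable falls below its $(1-c_1)$-quantile with probability at most $e^{-\lambda}$. So we may assume that $\{D_j\le t_{ij}\}$ holds $(y,2\lambda b^iB)$ for all $j$ and $i<r$.

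Take $(c,Y)\in\mathcal T$ and $x=c+b^iB_Yz$. By Lemma 1, $D_j\le t_{ij}$ on $x+\theta\mathbb B$ except with probability $e^{-\lambda}$. In that case the subgradients of $D_j$ at $x$ have norm at most $t_{ij}/\theta$, so $D_j^{w_{ij}}(x)=D_j^H(x)$. Thus on $\mathcal T$ the sum in (7) differs negligibly from $\Psi$.

*The slopes are not too large.* Fix $j$ and $i<r$. Let $\alpha$ be the minimum of $\mathbb ED_j^H(c+b^{i+1}B_Yz)$ over $\mathcal T$, attained at $(c,Y)$. We claim that, except with negligible probability,
$$w_{ij}\le\frac\alpha{c_1\theta}+\frac2{n\theta}.$$
This is immediate if $\alpha\ge c_1\theta H$. Otherwise, put $S=\{D_j^H\le\alpha/c_1\}$ and $S'=\{D_j\le\alpha/c_1\}$. Then $S\subseteq S'+\theta\mathbb B$, and $S$ holds $(c,b^{i+1}B_Y)$ by Markov's inequality. Since $b\ge4\lambda^2$, Lemma 1 gives $x+\theta\mathbb B\subseteq S$ for every probe $x$ of scale $i$, except with negligible probability. As $S'$ is closed and convex, this forces $x\in S'$ and proves the claim.

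Sum the claim with weights $\pi_i=\Lambda\pi_{i+1}$, and use $\pi_rnH\le H$. Everywhere on $\mathcal T$,
$$\Omega\le2H+\frac\Lambda{c_1\theta}(\Psi+\rho).$$
With (7) and the value of $\xi$, this gives $\Psi-\hat\Psi\le\frac{\tau\delta}{20}(1+\max\{\Psi,0\}/\rho)$. If $\hat\Psi\le3$, it follows that $\Psi\le4$, and then b) holds. ■

From now on, assume that all passes and randomized subroutines succeed.

*Lemma 6 (Descent Lemma):* Algorithm 1 stops after $\tilde O(\sqrt p)$ iterations, and $\sum_k\|s_{k+1}-s_k\|=\tilde O(p)$. Its output $X$ and its last model $\Gamma$ satisfy
$$\Phi(X)\le\min_{\mathcal X}\Gamma+2\delta.\tag8$$

*Proof:* We show by induction that $\Phi(X_k)\le v_k$. For $k=0$ this follows from (4). In a descent step, $X_{k+1}\in\mathcal T$ and
$$\hat\Phi_k(X_{k+1})\le(1-\tau)v_k+\tau(v_k-\delta/2).$$
Lemma 5b) then gives $\Phi(X_{k+1})\le v_{k+1}$. The stopping rule now implies (8).

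By Lemma 4, $\Phi\ge-2$, so there are at most $16/(\tau\delta)$ descent steps. After a nonterminal null step, $Q_{k+1}$ misses the ball of radius $L\sqrt p$ about $s_k$, so the Steiner point moves by at least $\sqrt p$. The sets $Q_k$ are nested. By Lemma 2, the number $k$ of completed iterations satisfies
$$k\le1+16/(\tau\delta)+6W\sqrt{p\ln2k}.$$
Hence $k=\tilde O(\sqrt p)$. Lemma 2 also gives the bound on the movement. ■

*Lemma 7:* For each $h$, $\Psi(c^h,Y^h)\le F^*+4\beta$ and $\langle M^h,\Pi^h-Y^h\rangle\le\eta$.

*Proof:* Write $(c,Y,\Pi,M)$ for $(c^h,Y^h,\Pi^h,M^h)$, and let $x^*$ minimize $F$. If $z\in K$, then $b^i\theta z/\beta\in K$, so $F((1-\beta)x^*+b^i\theta z)\le F^*+\beta$. Hence $\Psi((1-\beta)x^*,0)\le F^*+2\beta$. The first claim follows from (8) and $\Gamma\le\Phi$.

By Lemma 5a), $K\subseteq P^h$. Let $c'$ be the centroid of $P^h$, and put $c''=(1-2\delta)c+\delta c'\in P$. Then
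$$c''+b^iB_\Pi z=(1-2\delta)(c+b^i\theta z)+\delta\big(c'+b^iL\Pi z/\delta\big)+\delta(2b^i\theta z).$$
By Lemmas 1 and 3 and by (4), the last two points lie in $P^h$ except with negligible probability. There $\hat F\le1$. Convexity of $\hat F$ and (2) give
$$\sum_i\pi_i\mathbb E\hat F(c''+b^iB_\Pi z)\le(1-2\delta)\Psi(c,0)+3\delta\le\Psi(c,Y)+7\delta.$$
By Lemma 5a), the left side bounds every $\hat\Psi$ of this run at $(c'',\Pi)$. Evaluating (8) at that point gives $\beta\langle M,\Pi-Y\rangle\le9\delta=\beta\eta$. ■

*Proposition 1:* Algorithm 2 restores (4) with the gap halved.

*Proof:* Let $K^+=\{F\le F^*+1/2\}$, so that $K^+\subseteq K\subseteq P^+$.

By convexity, (2), and Lemma 7, $\mathbb E\bar F(\bar c+B_{\bar Y}z)\le F^*+4\beta$. By Lemma 4 and Markov's inequality, this random value exceeds $F^*+3/8$ with probability at most $c_1$. Lemma 4 then shows that $K^+$ holds $((1-\beta)\bar c,(1-\beta)B_{\bar Y})$.

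In the new coordinates, Lemma 1 gives $2\mathbb B\subseteq K^+$, and $z+2\mathbb B\subseteq K^+$ with probability at least $1-e^{-\lambda}$. The first two parts of (4) therefore hold after the origin is moved.

It remains to bound the width. Put $A_h=\Pi^h-Y^h$. The Golden–Thompson inequality and $e^{\eta A_h}\preceq(1+\eta^2)I+\eta A_h$ give
$$\operatorname{tr}e^{\eta\sum_hA_h}\le p\prod_h\big(1+\eta^2+\eta\langle M^h,A_h\rangle\big)\le pe^{2\eta^2J}.$$
Thus $J^{-1}\sum_hA_h\preceq3\eta I$. With $C=J^{-1}\sum_h(I-\Pi^h)$, we obtain
$$I-\bar Y\preceq C+3\eta I\preceq C^2/(4\eta)+4\eta I.$$
By convexity of $t\mapsto(\theta+Lt)^{-2}$,
$$B_{\bar Y}^{-2}\preceq\theta^{-2}(I-\bar Y)+L^{-2}I\preceq\frac{L^2}{4\theta^4}C^2+\frac5{L^2}I.$$
Lemma 3 and averaging give $\mathrm{wd}(CP^+)\le\sigma p\lambda^3$. By (3), the width in the new coordinates is at most
$$4\lambda\Big(\frac L{2\theta^2}\sigma p\lambda^3+\frac3LpW\Big)=pW.\qquad■$$

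## VI. Energy Consumption Analysis

### A. Consumption of the Sketched Walk

*Lemma 8:* Fix a state satisfying (5), and draw the sketches and ideal probes independently of it. Except with negligible probability, $\omega_j\le\omega_j'\le5\Lambda\omega_j$ for all $j$.

*Proof:* Write $y=y_k$ and $B=B_{Y_k}$. Let $\chi=\|G^{\mathsf T}e\|/\|e\|$, so that $\chi^2$ is chi-squared with $m$ degrees of freedom. Given $\chi$, the probe (6) is distributed as $y+B_0(\mu+\Sigma^{1/2}g)$, where
$$\mu=(\chi^2/m-1)e,\qquad s^2I\preceq\Sigma\preceq(s^2+\chi^2/m)I,\qquad s=4\lambda^2b^i.$$
If $e=0$, take $\mu=0$ and $\Sigma=s^2I$.

Say that one distribution *dominates* another if every closed convex set of measure at least $1-c_1$ under the first has measure at least $1-2e^{-\lambda}$ under the second.

The sketched probe of scale $i$ dominates the ideal probe of scale $i$. Indeed, $\|\mu\|\le2$ with probability at least $1/2$, by Chebyshev's inequality. So a set of measure at least $1-c_1$ holds $(y+B_0\mu,B_0\Sigma^{1/2})$ for some such $\mu$. Lemma 1 applies because $\|B_0^{-1}B\|\le2$.

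The ideal probe of scale $i+1$ dominates the sketched probe of scale $i$. Indeed, except with probability $e^{-\lambda}$ we have $\|\mu\|\le\lambda^2$ and $\|\Sigma^{1/2}\|\le5\lambda^2b^i$. Lemma 1 applies because $\|B^{-1}B_0\|\le2$ and $b\ge5\lambda^2$.

In each case, compare the two sample maxima of $D_j$ with its $(1-c_1)$-quantile under the dominating distribution. Except with negligible probability, that quantile lies between them. Hence $w_{ij}\le w'_{ij}\le3w_{i+1,j}$, where the last inequality is trivial for $i=r-1$. Sum with weights $\pi_i$ and allow for rounding. ■

*Theorem 1:* For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ such that, under Assumption 1 and on every connected network, the sketched walk solves (1) with at most
$$n\sqrt p\,\lambda^{C_\gamma}+n^\gamma(p\lambda)^{C_\gamma}\ \text{ oracle calls}$$
and at most
$$np^{7/5}\lambda^{C_\gamma}+\Delta n^\gamma(p\lambda)^{C_\gamma}\ \text{ bits}.$$

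*Proof:* *Exact simulation.* When $\omega_j\le\omega_j'$ for all $j$, the accepted arrivals form a Poisson process with rates exactly $\omega_j$. Consider a hybrid protocol that samples this process directly whenever the conclusion of Lemma 8 fails.

Conditionally on all the pairs $(G,g)$, the hybrid's trajectory has the law of the ideal algorithm. The trajectory is therefore independent of these pairs. So Lemma 8 applies at every pass, although sketches are reused. By a union bound, the real protocol agrees with the hybrid except with negligible probability. Proposition 1 then gives correctness after $O(\lambda)$ stages.

*Traffic to all agents.* By Lemma 6 there are $\tilde O(\sqrt p)$ passes, each using $\tilde O(1)$ calls per agent. The number of windows is $\tilde O(\sqrt p/p^{1/10}+p/p^{3/5})=\tilde O(p^{2/5})$. Each tree edge therefore carries

* $\tilde O(p^{2/5})$ anchor vectors;
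* $\tilde O(m)=\tilde O(p^{2/5})$ sketch vectors;
* $\tilde O(1)$ vectors for the origins and the sums $a$;
* $\tilde O(m\sqrt p)=\tilde O(p^{9/10})$ further scalars.

*Precision.* In the original coordinates, $K$ lies in $3\mathbb B$ and contains a ball of radius $\epsilon/6$. By (4), the coordinate map and its inverse have norm $e^{O(\lambda)}$. Words of $O(\lambda)$ bits thus make all rounding errors negligible. The increases in $t_{ij}$ and $t'_{ij}$ absorb the errors in the probes. The error in $a$ is absorbed by halving the sampling errors in Lemma 5.

*Traffic to sampled agents.* A pass examines $O(\Lambda N)$ arrivals, except with negligible probability. The minimum defining $D_j^w(x)$ is attained within distance $\|x\|$ of $x$, so by (F1) an envelope can be evaluated with poly calls. Evaluating any model then takes $N^2\mathrm{poly}\le n^\gamma\mathrm{poly}$ calls.

The body $P$ is the initial ball intersected with poly sets $\{\hat F_i\le1\}$. Each of these models is nonpositive at the origin of its own stage. Approximate evaluations therefore give weak membership oracles for $P$ and $P^h$.

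Steps 3 and 4 of Algorithm 1 use (F1), since their alternatives overlap by $\delta/2$. A slight move toward an interior point makes their outputs exactly feasible. The point found in Step 4 yields an inner ball of radius $e^{-O(\lambda)}$ for the body that projects onto $Q_{k+1}$. Hence (F1) evaluates $h_{Q_{k+1}}$, and poly Gaussian samples estimate the Steiner point. Lemma 3 uses (F2).

Altogether these tasks take $n^\gamma\mathrm{poly}$ calls, each costing $\Delta\cdot\mathrm{poly}$ bits. Aborting when a budget is exceeded makes the bounds hold in the worst case. ■

### B. Consumption of Any Protocol

*Theorem 2:* There are absolute constants $c,p_0>0$ with the following property. Let $p\ge\max\{p_0,\ln^2n\}$ and $\epsilon\le1/(np^3)$. On any connected network, consider a protocol that solves (1) for all inputs satisfying Assumption 1.

a) If it makes at most $cnp$ oracle calls, it sends at least $c\,np^{7/5}/\ln^2(np)$ bits.

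b) It makes at least $c\,n\sqrt{p/\ln(np)}$ oracle calls.

The parameters of Section IV are not used in this subsection.

*The hard instance.* For a large constant $C$, put
$$q=\lfloor p/5\rfloor,\qquad\vartheta^2=\frac{C\ln(np)}p,\qquad k=\lfloor(14\vartheta^2)^{-2/5}\rfloor,\qquad\zeta=7\vartheta\sqrt k\le1.$$
Let $u\in\mathbb R^q$ denote the first $q$ coordinates of $x$. Independently draw a standard Gaussian $q\times p$ matrix $A$, a uniformly random orthonormal system $d_1,\dots,d_k\in\mathbb R^q$, and uniformly random agents $J_2,\dots,J_k$. Define
$$\mathcal N_s(u)=\min_{t\in\mathbb R^s}\Big\{\Big\|u-\sum_{i\le s}t_id_i\Big\|+\vartheta\|t\|_1\Big\}=\max\big\{\langle g,u\rangle:\|g\|\le1,\ |\langle g,d_i\rangle|\le\vartheta\ \text{for } i\le s\big\}.$$
Let $g_s(u)$ be the maximizer of least norm. Define the *links*
$$\ell_1(u)=2k\zeta-\langle d_1,u\rangle,\qquad\ell_i(u)=\langle d_{i-1}-d_i,u\rangle-\zeta\quad(i\ge2),$$
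and set
$$f_j(x)=\max\big\{4p\|Ax\|_\infty,\ \ell_1(u),\ \mathcal N_k(u)-1,\ \ell_i(u)\text{ for }i\text{ with }J_i=j\big\}.\tag9$$
The oracle uses the first term that attains the maximum. For the first term it returns the first maximizing signed row of $4pA$. For the third it returns $g_k(u)$.

With probability at least $0.99$, $\|A\|\le3\sqrt p$ and the last $p-q$ columns of $A$ have least singular value at least $\sqrt p/3$. The point $u^*=2k\zeta\sum_id_i$ makes all links nonpositive and has $\mathcal N_k(u^*)\le2k^2\zeta\vartheta\le1$. Since $\|u^*\|\le1/\vartheta\le\sqrt p$, it extends to $x^*\in\ker A$ with $\|x^*\|\le10\sqrt p$. Thus $\min f=f(x^*)=0$.

The functions $f_j(10\sqrt p\,x)/(120p^2)$ satisfy Assumption 1. In the scaling of (9), a successful output has $f_j\le120/p\le\zeta/4$ for all $j$. Summing the links shows that it satisfies
$$\mathcal N_k(u)\le2,\qquad\langle d_k,u\rangle\ge3k\zeta/4.\tag{10}$$

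Call a query *flat* if $4p\|Ax\|_\infty\le2\|u\|$. A flat query is a *record* of its agent if $u$ is farther than $\|u\|/p$ from the span of the $u$-parts of that agent's earlier records.

*Lemma 9:* With probability at least $0.99$, every agent that makes at most $q/2$ calls and receives $b$ bits has $O(b\ln n/p+\ln p)$ records.

*Proof:* Condition on all randomness except $A$. Fix an agent and a sequence of incoming messages of total length $b$. There are at most $(2n)^b$ such sequences, counting senders and message boundaries.

Also fix a pattern. For each call, it names the signed row returned or states that no row was returned. It also marks $R$ of the calls. There are at most $(4q+4)^{q/2}$ patterns.

Run the agent with these messages and with the answers that the pattern prescribes. Its queries depend only on the named rows, and at least $q/2$ rows are unnamed. Suppose the marked queries $x_1,\dots,x_R$ satisfy the distance condition for the first $R$ records.

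For an unnamed row $a$, the variable $\langle a,x_l\rangle/\|u_l\|$ is Gaussian with standard deviation greater than $1/p$, conditionally on the preceding ones. Flatness confines it to an interval of length $1/p$, which has probability at most $1/2$. So all marked queries are flat with probability at most $2^{-Rq/2}$. Take
$$R=\Big\lceil\tfrac2q\big((b+1)\log_24n+7\big)+\log_2(4q+4)\Big\rceil$$
and sum over agents, lengths, messages, and patterns. ■

*Proof of Theorem 2:* a) We define an auxiliary run with phases $s=1,\dots,k$. In phase $s$, the oracle uses $\mathcal N_s$ and only the links $\ell_1,\dots,\ell_s$. A query *tests* its agent if it is a record, or if the agent already has at least $k$ records. Phase $s<k$ ends when a query tests $J_{s+1}$. That query counts as issued in phase $s$ and is answered as in phase $s+1$. The run is cut off if it exceeds $cnp$ calls.

*Step 1: the auxiliary run equals the true run.* For a query or output issued in phase $s$, write $u=y+\sum_{i\le s}t_id_i$ with $t$ optimal for $\mathcal N_s$. Given $d_1,\dots,d_s$, it is independent of the later directions.

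Let $S_{js}$ be the span of $d_1,\dots,d_{s-1}$ and the $u$-parts of the records that agent $j$ issued before phase $s$. This subspace is determined without using $d_s$.

By concentration on the sphere and a union bound, the following hold with probability at least $0.99$. First, for all queries and the output,
$$|\langle d_i,g_s(u)\rangle|\le\vartheta\quad\text{and}\quad|\langle d_i,y\rangle|\le\vartheta\|y\|\qquad(i>s).\tag{11}$$
Second, for every agent with fewer than $k$ records before phase $s$,
$$\|\mathrm{proj}_{S_{js}}d_s\|\le\vartheta\sqrt k.\tag{12}$$

By (11), $g_k(u)=g_s(u)$ and $\mathcal N_k(u)=\mathcal N_s(u)=:\mathcal N$, and the same holds at every intermediate index. A link with $\ell_i(u)\le\zeta(\mathcal N-1)$ cannot affect the answer, because this value is at most $\max\{0,\mathcal N-1\}$. By (11), that inequality holds for all $i\ge s+2$.

It remains to consider $\ell_{s+1}$ at a query of $J_{s+1}$ that does not test it. If the query is not flat, the first term of (9) exceeds the link. If it is flat, then $u$ is within $\|u\|/p\le\mathcal N/(p\vartheta)\le\vartheta\mathcal N$ of $S_{js}$, where $j=J_{s+1}$. The same is true of $y+t_sd_s$.

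Put $\alpha=|\langle d_s,u\rangle|$. Then $\|y+t_sd_s\|\le\alpha+\|y\|$, so (12) gives
$$\alpha\le\vartheta\sqrt k\,(\alpha+\|y\|)+2\vartheta\mathcal N.$$
Hence $\alpha\le6\vartheta\sqrt k\,\mathcal N$, and with (11), $\ell_{s+1}(u)\le\zeta(\mathcal N-1)$. By induction the two runs coincide.

An output issued before phase $k$ has $\langle d_k,u\rangle\le\vartheta\mathcal N$, which contradicts (10). So a successful run reaches phase $k$.

*Step 2: many agents are tested.* Until phase $s$ ends, its queries do not depend on $J_{s+1}$. The probability that it ends with at most $n/20$ distinct agents tested is thus at most $1/20$. By Markov's inequality, with probability at least $0.9$, at most $(k-1)/2$ phases end this way.

An agent with $R_j$ records in total is tested in at most $\min\{R_j,k\}$ phases. Success and all the events above, including that of Lemma 9, occur together with positive probability. In that case
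$$\sum_j\min\{R_j,k\}\ge nk/50.$$

*Step 3: records cost bits.* For small $c$, at most $n/100$ agents make more than $q/2$ calls. The other agents therefore have at least $nk/100$ records in total. If $b$ bits are sent in all, Lemma 9 gives
$$nk=O(b\ln n/p+n\ln p).$$
Since $k=\Theta((p/\ln np)^{2/5})$ is much larger than $\ln p$, we get $b=\Omega(nkp/\ln n)$. This proves a).

b) We may assume that there are at most $cnp$ calls. Use the same instance with $\zeta=7\vartheta$ and $k=\lfloor(14\vartheta^2)^{-1/2}\rfloor$, and let every query test its agent. Step 1 then needs only (11), and Step 2 gives at least $nk/50$ calls. ■

### C. Energy Comparisons

*Corollary 1:* Under Assumption 1, suppose that $\Delta\le n^{1-2\gamma}$, $n\ge p^{C_\gamma/\gamma}$, $p\ge\max\{p_0,\ln^2n\}$, $\epsilon\le1/(np^3)$, and $E_2\le p^{3/5}E_1$. Then the least worst-case energy needed to solve (1) is
$$\tilde\Theta\big(n(p^{1/2}E_1+p^{2/5}E_2)\big).$$

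*Proof:* Theorem 1 gives the upper bound, and Theorem 2b) gives the $E_1$ term of the lower bound. By Theorem 2a), the energy is also $\tilde\Omega(n\min\{pE_1,p^{2/5}E_2\})$, and this minimum equals $p^{2/5}E_2$. ■

**TABLE I.** Leading costs for large $n$, with logarithms omitted

| Result | Oracle calls | Bits |
|---|---|---|
| Cutting planes [6], [7] | $np$ | $np^2$ |
| Interior point, linear programs only [7] | not applicable | $np^{3/2}$ |
| **Sketched walk**, low diameter | $np^{1/2}$ | $np^{7/5}$ |
| Lower bound [5] | – | $np$ |
| **Lower bound, Theorem 2** | $np^{1/2}$ | $np^{7/5}$, if calls $\le cnp$ |

## VII. Discussion

### A. Where the Exponent Comes From

A stored sketch of $m$ vectors lets an agent follow a displacement of length $\sqrt m$ using only scalars. The trajectory then needs about $p^{1/2}m^{-1/4}$ anchors. The hard instance has the same trade-off: links that are invisible from an old $m$-dimensional subspace can form a chain of length about $p^{1/2}m^{-1/4}$. Both sides balance at $m=p^{2/5}$.

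### B. What Remains Open

The lower bound on bits needs the limit of $cnp$ calls. With order $p$ calls, an agent can learn the matrix $A$ itself, and we do not know whether such extra computation lowers the exponent. The hard instance is also nonsmooth, so the bound makes no claim for a prescribed condition number.

The polynomial overhead in Theorem 1 is large, and we have not optimized it. The protocol establishes a complexity bound and is not proposed as a practical method. On a ring, where $\Delta$ is of order $n$, the overhead dominates the bit count. The optimal costs for such networks, and for $n$ comparable to $p$, are not determined here.

## VIII. Conclusion

For many agents on a low-diameter network, high-accuracy convex consensus optimization can be done with $\tilde O(p^{7/5})$ bits and $\tilde O(\sqrt p)$ oracle calls per agent on average. In the parameter range of Theorem 2, protocols with $o(p)$ calls per agent cannot improve either exponent. For them, optimization costs about $p^{2/5}$ times the communication of a single averaging tour.
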